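# Good Policies from Bad Models: The Smoothed Sample Complexity of Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard way to learn a policy for a Markov decision process is to estimate the transitions and plan in the estimated model. With $S$ states, $A$ actions and effective horizon $H$, this yields an $\epsilon$-optimal policy from $\tilde O(SAH^3/\epsilon^2)$ samples, which is optimal in the worst case. We show that the worst case does not survive a small random perturbation. If each reward is perturbed by an independent Gaussian of standard deviation $\sigma$, the same algorithm reaches expected loss $\epsilon$ with $\tilde O(SAH^2/(\sigma\epsilon))$ samples, for every transition kernel. No gap, margin or mixing assumption is needed. We prove a matching lower bound for all learners that collect their data in one round. For these learners, estimating the optimal values still takes $\Omega(SAH^3/\epsilon^2)$ samples. On typical instances, acting well is therefore much cheaper than estimating well.

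## 1 Introduction

A decision maker who can sample the transitions of a Markov decision process (MDP) has a simple recipe available: draw a fixed number of samples from each state-action pair, build the empirical model, and follow its optimal policy. The worst-case cost of this recipe is well understood. With discount factor $\gamma$ and $H=1/(1-\gamma)$, an $\epsilon$-optimal policy takes $\tilde\Theta(SAH^3/\epsilon^2)$ samples [AMK13, SWW+18, AKY20, LWC+20, ZC26]. Estimating the optimal values to accuracy $\epsilon$ costs the same. This suggests that a good policy needs an accurate model.

Casacuberta and Hardt [CH26] showed that the corresponding inference fails for treatment allocation. An estimation error of size $\rho$ can only change decisions that are within $O(\rho)$ of a tie, and each change costs $O(\rho)$. If treatment effects are smoothly distributed, only an $O(\rho)$ fraction of decisions are that close. The loss is then $O(\rho^2)$, and the sample complexity falls from order $1/\epsilon^2$ to order $1/\epsilon$.

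We ask whether the same is true in reinforcement learning, and at what price in the horizon. Two obstacles arise. First, decisions interact. An error at one pair shifts values everywhere, and a changed action alters which states are visited. Second, estimated values can be off by $\sqrt{H^3/n}$ with $n$ samples per pair. Even if one assumes that action gaps have density at most $1/\sigma$, squaring this error and summing over $H$ steps only gives a loss of order $H^4/(\sigma n)$.

We answer the question in the framework of smoothed analysis [ST04]. An adversary chooses the MDP, and then its rewards are slightly perturbed. The loss of the usual algorithm is $\tilde O(H^2/(\sigma n))$, and this is tight.

### 1.1 Our contributions

Fix any transition kernel, start distribution and bounded rewards. Add an independent $\mathcal N(0,\sigma^2)$ variable to each reward. The learner sees the resulting rewards, decides how many transitions to sample from each pair, and outputs a policy. Its loss is measured against the optimal policy of the perturbed MDP.

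**Theorem 1 (Informal).** *The number of samples needed for expected loss $\epsilon$ is*
$$\tilde\Theta\left(SA\cdot\min\left\{\frac{H^2}{\sigma\epsilon},\ \frac{H^3}{\epsilon^2}\right\}\right).$$
*Planning in the empirical model attains the first bound without knowing $\sigma$. Estimating the optimal values needs $\Omega(SAH^3/\epsilon^2)$ samples, with or without the perturbation.*

The two terms meet at $\sigma=\epsilon/H$, which is where the perturbation begins to move values by $\epsilon$. Above that level, smoothing saves a factor of $\sigma H/\epsilon$, up to logarithms. In Section 5 we replace $SA$ by the number of features in a standard model of large state spaces.

The proof applies the idea of [CH26] to one sample at a time. Suppose that replacing one sampled next state changes the value at that next state by $Y$. The estimate moves by $Y/n$. Shifting one reward by $Y/n$ cancels this move and leaves the entire solution of the Bellman equation unchanged. Since the rewards are random at scale $\sigma$, the replacement matters with probability about $|Y|/(\sigma n)$. Cost times probability is quadratic in $Y$. These quadratic terms add up to $O(H^2)$ along a trajectory, which gives the sharp dependence on the horizon.

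**Discussion and limitations.** Our lower bounds cover one-round designs, including designs that depend on the rewards. They do not cover learners that choose where to sample after seeing earlier transitions, and we leave that case open. Our guarantee holds in expectation over the perturbation and the samples, for a start distribution fixed in advance. The last restriction is necessary (Proposition 9). Finally, our upper and lower bounds differ by a factor of $O(\sqrt{\log(SAH)})$ when $\sigma\ge\epsilon/H$, and by $O(\log(SAH))$ otherwise.

### 1.2 Related work

Azar, Munos and Kappen [AMK13] identified the $H^3/\epsilon^2$ rate. Our variance calculation and our self-loop instances descend from theirs. Guarantees for the learned policy were sharpened in [SWW+18, AKY20, LWC+20]. Most recently, Zurek and Chen [ZC26] showed that $O(SAH^3\epsilon^{-2}\log(SA/\delta))$ samples suffice for planning in the empirical model. Li et al. [LWC+20] also perturb the rewards. They do so to break ties in the analysis, and their rate remains quadratic in $1/\epsilon$.

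The closest work derives fast rates from margin conditions, following the classification literature [AT07]. Farahmand [Far11] and Hu, Kallus and Uehara [HKU21] assume that small action gaps are rare, and convert value errors into smaller policy losses. Duan and Wainwright [DW24] obtain fast rates from stability assumptions. We assume nothing about the gaps or the kernel, and we do not pass through a bound on the value error. Instance-dependent bounds [ZKB19, AMP21, WSJ22] concern adaptive algorithms and are stated in terms of the individual gaps. For bandits, smooth priors are known to give Bayesian simple regret of order $1/n$ [KAKQ24].

Smoothed analysis has been applied to gaps in discrete optimization [BV06], greedy contextual bandits [KMR+18], and the running time of policy iteration [CY23]. We know of no earlier characterization of the smoothed sample complexity of MDPs.

Our proof also borrows three tools. Absorbing one observation into a random perturbation is the argument behind Follow the Perturbed Leader [KV05]. Computing the density of a solution by a change of variables, with a rank-one update of the Jacobian, comes from objective perturbation in differential privacy [CMS11]. The step from stability to generalization follows [BE02, DFH+15].

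## 2 Notation & Preliminaries

An MDP has $S$ states and $A$ actions. We write $z=(s,a)$ for a state-action pair and $\mathcal Z$ for the set of pairs. The kernel $P$ is an $SA\times S$ stochastic matrix with rows $P_z$. The rewards are $r\in\mathbb R^{\mathcal Z}$, the start distribution is $\nu$, the discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. For a function $f$ on states, $P_zf$ and $\nu f$ denote its means under $P_z$ and $\nu$.

Policies are stationary and may be randomized. Let $V^\pi$ be the value function of $\pi$, let $V^*$ be the optimal one, and put
$$J(\pi)=\nu V^\pi,\qquad \mathrm{loss}(\pi)=\nu V^*-\nu V^\pi .$$
The occupancy measure $\mu^\pi(z)=\sum_{t\ge0}\gamma^t\Pr[z_t=z]$ has total mass $H$, and $J(\pi)=\sum_z\mu^\pi(z)r_z$. A telescoping sum gives, for every $f$,
$$\sum_{z=(s,a)}\mu^\pi(z)\,\big(f(s)-\gamma P_zf\big)=\nu f. \tag{1}$$

**Definition 1 (Smoothed instance).** A *base instance* consists of $P$, $\nu$ and $r_0\in[-1,1]^{\mathcal Z}$. Its *$\sigma$-smoothing* has rewards $r=r_0+\sigma g$, where $g\sim\mathcal N(0,I)$. All values and losses refer to $r$.

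Throughout, we set
$$\ell=2\sqrt{\ln(20SAH)},\qquad G=\|g\|_\infty,\qquad R=\|r\|_\infty,\qquad \mathcal E=\{G\le \ell\}.$$
Note that $\ell\ge3$. We assume $\sigma\le1/\ell$, which keeps the perturbed rewards bounded with high probability.

**Lemma 2.** *We have $\Pr[\mathcal E^c]\le1/8$ and $\mathbb E[(1+G)^3\mathbf 1_{\mathcal E^c}]\le1/H$. Moreover, $R\le1+G$ always and $R\le2$ on $\mathcal E$. Hence $\mathbb EG\le\ell+1$, $\mathbb ER\le3$ and $\mathbb ER^2\le5$.*

*Proof.* Each coordinate satisfies $\Pr[|g_z|>\ell]\le e^{-\ell^2/2}$, and a union bound gives the first claim. Minkowski's inequality gives $(\mathbb E(1+|g_z|)^6)^{1/2}\le(1+15^{1/6})^3\le20$. By Cauchy–Schwarz,
$$\mathbb E[(1+G)^3\mathbf 1_{\mathcal E^c}]\le\sum_z\mathbb E\big[(1+|g_z|)^3\mathbf 1\{|g_z|>\ell\}\big]\le20\,SA\,e^{-\ell^2/4}=1/H.$$
The remaining claims follow from $R\le1+\sigma G$. ∎

### 2.1 Policy learning versus Estimation

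As is standard, the rewards are known and the kernel is not.

**Definition 2 (One-round learner).** A learner with budget $N$ sees $r,\nu,\gamma,\sigma$ and chooses, possibly at random, counts $n_z$ with $\sum_zn_z\le N$. It receives $n_z$ independent draws from each $P_z$ and then produces its output.

**Definition 3 (Sample complexities).** Let $N_{\rm pol}(\epsilon)$ be the least budget with which some learner outputs a policy $\pi$ satisfying $\mathbb E\,\mathrm{loss}(\pi)\le\epsilon$ on the $\sigma$-smoothing of every base instance. Define $N_{\rm val}(\epsilon)$ in the same way for learners that output a function $\tilde V$ satisfying $\mathbb E\,\nu|\tilde V-V^*|\le\epsilon$.

Since $\mathrm{loss}(\pi)=\nu|V^\pi-V^*|$, both problems use the same measure of error. One asks us to attain the optimal values and the other to report them.

## 3 Planning directly in the empirical model

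For $Q\in\mathbb R^{\mathcal Z}$, let $V_Q(s)=\max_aQ(s,a)$. Let $\pi_Q$ be the greedy policy, with ties broken toward the lowest action index.

> **Algorithm 1 (Plug-in planning).**
>
> **Input:** rewards $r$ and a sample size $n$.
>
> Draw $n$ next states from each $P_z$. Call the data $\mathcal D$ and the empirical kernel $\hat P$.
>
> Compute the unique solution $\hat Q$ of $Q=r+\gamma\hat PV_Q$.
>
> **Output:** $\hat\pi=\pi_{\hat Q}$.

We write $\hat V=V_{\hat Q}$, and $\hat J(\pi)$ for the value of $\pi$ under $\hat P$. Both $\hat Q$ and $\hat V$ are bounded by $RH$ in absolute value. The data $\mathcal D$ are independent of $r$.

**Theorem 3.** *For every base instance, every $0<\sigma\le1/\ell$ and every $n\ge1$,*
$$\mathbb E\,\mathrm{loss}(\hat\pi)\le2304\,\frac{\ell H^2}{\sigma n}.$$

The proof has three steps.

1. We compute the density of $\hat Q$ given the data, and show that replacing one sample changes it very little (Lemmas 4–6).
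2. We deduce that $\hat J(\hat\pi)$ is a nearly unbiased estimate of $J(\hat\pi)$ (Lemma 7).
3. We apply the same bound to the optimal policy and compare the two.

### 3.1 One sample rarely matters

Let $p$ be the density of $r$. For a deterministic policy $\pi$, let $\Pi_\pi$ be the $S\times SA$ matrix with $(\Pi_\pi Q)(s)=Q(s,\pi(s))$.

**Lemma 4.** *Given $\mathcal D$, the vector $\hat Q$ has the positive density*
$$f_{\mathcal D}(Q)=p\big(Q-\gamma\hat PV_Q\big)\,\det\big(I-\gamma\hat P\,\Pi_{\pi_Q}\big).$$

*Proof.* The Bellman equation has exactly one solution for each reward vector. So $T(Q)=Q-\gamma\hat PV_Q$ is a bijection of $\mathbb R^{\mathcal Z}$, and $T(\hat Q)=r$. The sets $\{Q:\pi_Q=\pi\}$ form a finite Borel partition. On each one, $T$ equals the linear map $I-\gamma\hat P\Pi_\pi$. Since $\hat P\Pi_\pi$ is stochastic, $I-t\hat P\Pi_\pi$ is invertible for all $t\in[0,\gamma]$, so its determinant is positive. Now change variables on each piece. ∎

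Fix a pair $z$. Choose one of its $n$ samples uniformly at random and call that next state $x$. Draw a fresh state $y\sim P_z$. Let $\mathcal D'$ be the data with the chosen sample replaced by $y$, and define
$$Y=\gamma\big(\hat V(x)-\hat V(y)\big),\qquad \kappa=\left(1-\frac{f_{\mathcal D'}(\hat Q)}{f_{\mathcal D}(\hat Q)}\right)_+ .$$
Here $\hat Q$ and $\hat V$ are always computed from the original data. In a maximal coupling of the two runs, $\kappa$ is the conditional probability that the replacement changes $\hat Q$. Note that
$$\mathbb E[Y\mid r,\mathcal D]=\gamma(\hat P_z-P_z)\hat V. \tag{2}$$

**Lemma 5.** *There is a function $D$ on states, determined by $z$, $r$ and $\mathcal D$, such that $0\le D\le H$, $\hat P_zD=1$, and*
$$\kappa\le\frac{(1+G)\,|Y|}{\sigma n}+\frac{D(x)}{n}.$$

*Proof.* The new empirical kernel is $\hat P'=\hat P+\frac1ne_z(e_y-e_x)^\top$. By Lemma 4, the ratio $f_{\mathcal D'}(\hat Q)/f_{\mathcal D}(\hat Q)$ is a product of two positive factors, a ratio $\Lambda_1$ of Gaussian densities and a ratio $\Lambda_2$ of determinants. Therefore $\kappa\le(1-\Lambda_1)_++(1-\Lambda_2)_+$.

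For the first factor, $\hat Q-\gamma\hat P'\hat V=r+(Y/n)e_z$. With $t=Y/(\sigma n)$, this gives $\Lambda_1=\exp(-g_zt-t^2/2)$. Hence
$$(1-\Lambda_1)_+\le\min\{1,\ G|t|+t^2/2\}\le(1+G)|t|.$$

For the second factor, write $\Pi=\Pi_{\hat\pi}$ and
$$U=(I-\gamma\hat P\Pi)^{-1}e_z=\sum_{j\ge0}(\gamma\hat P\Pi)^je_z .$$
Then $0\le U\le H$ and $U=e_z+\gamma\hat P\Pi U$. For $z'\ne z$, this equation gives $U(z')\le\gamma\max U$, so $U$ attains its maximum at $z$. Define $D(\cdot)=U(z)-\gamma(\Pi U)(\cdot)$. Then $0\le D\le H$, and row $z$ of the equation for $U$ says that $\hat P_zD=1$. By the matrix determinant lemma,
$$\Lambda_2=1-\frac\gamma n(e_y-e_x)^\top\Pi U=1+\frac{D(y)-D(x)}n .$$
Thus $(1-\Lambda_2)_+\le D(x)/n$. ∎

When the replacement does not matter, the old sample and the fresh one are interchangeable.

**Lemma 6.** *Let $F(Q,x,y)$ be measurable and bounded in absolute value by a polynomial in $\|Q\|_\infty$. Then*
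$$\mathbb E\big[(1-\kappa)F(\hat Q,x,y)\big]=\mathbb E\big[(1-\kappa)F(\hat Q,y,x)\big].$$
*In particular, if $F$ is antisymmetric in $x$ and $y$, then $\mathbb E[F(\hat Q,x,y)]=\mathbb E[\kappa F(\hat Q,x,y)]$.*

*Proof.* Let $i$ be the index of the chosen sample. By Lemma 4, the left side equals
$$\mathbb E_{\mathcal D,i,y}\int\min\{f_{\mathcal D}(Q),f_{\mathcal D'}(Q)\}\,F(Q,x,y)\,dQ.$$
The map $(\mathcal D,i,y)\mapsto(\mathcal D',i,x)$ preserves the law of the triple. It leaves the minimum unchanged and exchanges $x$ with $y$. This proves the identity. For antisymmetric $F$ the two sides are negatives of each other, so both vanish. ∎

### 3.2 From stability to value

**Lemma 7.** *Under the assumptions of Theorem 3, let $\eta=\ell H/(\sigma n)$. Then*
$$\big|\mathbb E[\hat J(\hat\pi)-J(\hat\pi)]\big|\le576\,\eta H.$$

We prove the lemma after three intermediate claims. Carry out the construction of Section 3.1 for every pair $z$. For random variables $X_z$ indexed by pairs, write
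$$\langle X\rangle=\mathbb E\sum_z\mu^{\hat\pi}(z)X_z .$$
Inside the bracket we drop the index $z$, and $s$ denotes the state of $z$. The occupancy $\mu^{\hat\pi}$ is taken under the *true* kernel. It is therefore a fixed function of $\hat Q$, and Lemma 6 applies to each term of a bracket. Also, $\langle1\rangle=H$.

We track four quantities:
$$B=\langle\kappa|Y|\rangle,\qquad W=\langle Y^2\rangle,$$
$$W_{\rm in}=\big\langle\gamma(\hat V(x)-\hat V(s))^2\big\rangle,\qquad W_{\rm out}=\big\langle\gamma(\hat V(y)-\hat V(s))^2\big\rangle .$$
All four are finite. The first is the product of cost and probability described in Section 1.1.

Whenever $\mu^{\hat\pi}(z)>0$, we have $\hat V(s)=r_z+\gamma\hat P_z\hat V$. Together with (2), this gives
$$\hat V(s)-\gamma P_z\hat V=r_z+\mathbb E[Y\mid r,\mathcal D]. \tag{3}$$

**Claim 3.1.** $HB\le2\eta\,(W+H^2)$.

*Proof.* We have $|Y|\le2RH\le2(1+G)H$. Splitting on $\mathcal E$ and using Lemma 2,
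$$\langle(1+G)Y^2\rangle\le(1+\ell)W+4H^3\,\mathbb E[(1+G)^3\mathbf 1_{\mathcal E^c}]\le(1+\ell)W+4H^2 .$$
Next, $\mathbb E[D(x)^2\mid r,\mathcal D]=\hat P_zD^2\le H\hat P_zD=H$. So
$$\langle|Y|D(x)\rangle\le\tfrac12\big(W+\langle D(x)^2\rangle\big)\le\tfrac12(W+H^2).$$
Lemma 5 now gives
$$B\le\frac{(1+\ell)W+4H^2}{\sigma n}+\frac{W+H^2}{2n}\le\frac{2\ell}{\sigma n}(W+H^2),$$
where we used $\ell\ge3$ and $\sigma\le1$. ∎

**Claim 3.2.** $W_{\rm out}\le14H^2+4HB$.

*Proof.* Expanding the square,
$$\gamma P_z\big(\hat V-\hat V(s)\big)^2=\big(\gamma P_z\hat V^2-\hat V(s)^2\big)+2\hat V(s)\big(\hat V(s)-\gamma P_z\hat V\big)-(1-\gamma)\hat V(s)^2 .$$
Sum this against $\mu^{\hat\pi}$. By (1) with $f=\hat V^2$, the first term contributes $-\nu\hat V^2\le0$. The last term is also nonpositive. By (3),
$$W_{\rm out}\le2\langle\hat V(s)\,r\rangle+2\langle\hat V(s)\,Y\rangle .$$
The first bracket is at most $H^2\,\mathbb ER^2\le5H^2$. The second is antisymmetric in $x$ and $y$, so Lemma 6 gives
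$$\langle\hat V(s)Y\rangle=\langle\kappa\hat V(s)Y\rangle\le H\langle R\,\kappa|Y|\rangle\le2HB+2H^3\,\mathbb E[R^2\mathbf 1_{\mathcal E^c}]\le2HB+2H^2 .$$
Adding the two bounds proves the claim. ∎

**Claim 3.3.** *If $\eta\le1/96$, then $W_{\rm in}\le2W_{\rm out}+4H^2$.*

*Proof.* On $\mathcal E$ we have $|Y|\le4H$, so Lemma 5 gives
$$\kappa\le\frac{4(1+\ell)H}{\sigma n}+\frac Hn\le6\eta\le\frac12 .$$
By Lemma 6, the contribution of $\mathcal E$ to $W_{\rm in}$ is therefore at most
$$2\big\langle(1-\kappa)\gamma(\hat V(x)-\hat V(s))^2\big\rangle=2\big\langle(1-\kappa)\gamma(\hat V(y)-\hat V(s))^2\big\rangle\le2W_{\rm out}.$$
The contribution of $\mathcal E^c$ is at most $4H^3\,\mathbb E[R^2\mathbf 1_{\mathcal E^c}]\le4H^2$. ∎

*Proof of Lemma 7.* If $\eta>1/96$, the trivial bound $2H\,\mathbb ER\le6H$ suffices. So assume $\eta\le1/96$.

Apply (1) with $f=\hat V$, and use (3) and $\nu\hat V=\hat J(\hat\pi)$. This gives $\mathbb E[\hat J(\hat\pi)-J(\hat\pi)]=\langle Y\rangle$. By Lemma 6, $\langle Y\rangle=\langle\kappa Y\rangle$, which is at most $B$ in absolute value.

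It remains to bound $B$. Claims 3.3, 3.2 and 3.1, in this order, give
$$W\le2W_{\rm in}+2W_{\rm out}\le6W_{\rm out}+8H^2\le92H^2+24HB\le92H^2+\tfrac12(W+H^2).$$
Thus $W+H^2\le186H^2$, and Claim 3.1 yields $B\le372\,\eta H$. ∎

*Proof of Theorem 3.* Let $\pi^*$ be a deterministic optimal policy for $(P,r)$. Since $\hat J(\pi^*)\le\hat J(\hat\pi)$,
$$\mathrm{loss}(\hat\pi)\le\big[J(\pi^*)-\hat J(\pi^*)\big]+\big[\hat J(\hat\pi)-J(\hat\pi)\big].$$
Lemma 7 bounds the mean of the second term by $576\,\eta H$.

For the first term, condition on $r$. This fixes $\pi^*$ and does not change the law of $\mathcal D$. Consider the auxiliary base instance whose only action at each state $s$ is $\pi^*(s)$, with base rewards $r/R$. Smooth it with a fresh perturbation $\sigma g'$. Its parameter $\ell$ is no larger than ours, and Algorithm 1 must output its only policy, so Lemma 7 applies to that policy.

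The value of a fixed policy is linear in the rewards, and $g'$ is centered and independent of $\mathcal D$. The fresh perturbation therefore drops out of the expectation. Multiplying by $R$ gives
$$\big|\mathbb E[J(\pi^*)-\hat J(\pi^*)\mid r]\big|\le576\,R\,\eta H .$$
Since $\mathbb ER\le3$, the total is at most $2304\,\eta H$. ∎

## 4 The Smoothed Sample Complexity of Policy Learning

We now state the formal version of Theorem 1. When $\sigma=0$, terms with $\sigma$ in the denominator are read as $\infty$.

**Theorem 8.** *There are universal constants $c,C>0$ such that the following holds. Let $S,A\ge2$, $H\ge10$, $0\le\sigma\le1/(4\ell)$ and $0<\epsilon\le10^{-5}H$. Then:*

1. $N_{\rm pol}(\epsilon)\le C\,SA\,\min\{\ell H^2/(\sigma\epsilon),\ \ell^2H^3/\epsilon^2\}$.
2. $N_{\rm pol}(\epsilon)\ge c\,SA\,\min\{H^2/(\sigma\epsilon),\ H^3/\epsilon^2\}$.
3. $N_{\rm val}(\epsilon)\ge c\,SA\,H^3/\epsilon^2$.

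*Proof of part 1.* Let $\sigma'=\epsilon/(8\ell H)$. If $\sigma\ge\sigma'$, apply Theorem 3 with $n=\lceil2304\,\ell H^2/(\sigma\epsilon)\rceil$.

Otherwise, the learner adds its own Gaussian noise $\sqrt{\sigma'^2-\sigma^2}\,g'$ to $r$, which produces a $\sigma'$-smoothed instance. It runs Algorithm 1 on that instance with $n=\lceil4608\,\ell H^2/(\sigma'\epsilon)\rceil$, for an expected loss there of at most $\epsilon/2$. The added noise changes the value of every policy by at most $H\sigma'\|g'\|_\infty$. Removing it raises the expected loss by at most $2H\sigma'(\ell+1)\le\epsilon/2$.

In both cases $n=O\big(\ell H^2/(\epsilon\max\{\sigma,\sigma'\})\big)$, as claimed. ∎

### 4.1 Hard instances

The instances have one absorbing state, the *sink*, with base reward $0$ for every action. The other $S-1$ states have base reward $1$ for every action, and $\nu$ is uniform on them. At such a state, action $a$ has a parameter $\theta_a\in[1,9]$. It moves to the sink with probability $\theta_a/(H-1)$ and otherwise stays in place.

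Fix a non-sink state $s$. Let $\beta$ be the largest perturbed reward at the sink, and put
$$c_a=r_{(s,a)}-\beta,\qquad \lambda=\max_a\frac{c_a}{1+\theta_a},\qquad \Delta_a=\lambda(1+\theta_a)-c_a\ge0 .$$
On $\mathcal E$, every $c_a$ lies in $[1/2,3/2]$. The assumptions of Theorem 8 also give $\ell\ge5$, so $\sigma\le1/20$.

**Claim 4.1.** *We have $V^*(s)=H(\beta+\lambda)$, and every policy $\pi$ satisfies*
$$V^*(s)-V^\pi(s)\ge\frac H{10}\sum_a\pi(a\mid s)\,\Delta_a .$$

*Proof.* Let $c_\pi$ and $\theta_\pi$ be the means of $c_a$ and $\theta_a$ under $\pi(\cdot\mid s)$. The value of the sink is at most $\beta H$. Since $\gamma/(H-1)=1/H$, the Bellman equation at $s$ gives
$$V^\pi(s)\le\beta H+\frac{Hc_\pi}{1+\theta_\pi},$$
with equality if $\pi$ is optimal at the sink. Maximizing over deterministic policies gives $V^*(s)$. The difference is at least $H\big(\lambda(1+\theta_\pi)-c_\pi\big)/(1+\theta_\pi)$, and $1+\theta_\pi\le10$. ∎

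For a number $\bar n\ge0$, define
$$\rho=\tfrac14\min\Big\{1,\sqrt{H/\bar n}\Big\},\qquad w=6\sigma+\rho<1 .$$

**Claim 4.2.** *Let $\theta,\theta'\in[1,3]$ with $|\theta-\theta'|\le2\rho$. The laws of at most $\bar n$ samples from one action under $\theta$ and under $\theta'$ have total variation distance at most $1/2$.*

*Proof.* The two exit probabilities $q,q'$ lie in $[1/(H-1),1/3]$. The KL divergence is at most
$$\bar n\,\frac{(q-q')^2}{q'(1-q')}\le\frac{6\bar n\rho^2}{H-1}\le\frac12 .$$
Pinsker's inequality finishes the proof. ∎

### 4.2 Lower bounds

We draw the kernel from a prior that is independent of $g$. A lower bound on the average error then holds for some fixed kernel.

Independently at each non-sink state, choose a *hidden action* uniformly from $\{2,\dots,A\}$. The other actions in this set are *decoys* and have parameter $9$. Given a learner with budget $N$, set
$$\bar n=\frac{8N}{(S-1)(A-1)}\le\frac{32N}{SA}.$$
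Draw $s\sim\nu$ and let $a$ be its hidden action. The pair $(s,a)$ is uniform over $(S-1)(A-1)$ pairs, and it is independent of $r$ and of the learner's counts. By Markov's inequality, $n_{(s,a)}\le\bar n$ with probability at least $7/8$.

*Proof of Theorem 8, part 2.* Give action $1$ the parameter $2$. Give each hidden action an independent parameter that is uniform on $[2-w,2+w]$.

Call $s$ *close* if $|g_{(s,a)}-g_{(s,1)}|\le1$. This has probability at least $1/2$. So with probability at least $1/2-1/8-1/8=1/4$, three things hold together: $s$ is close, $\mathcal E$ occurs, and $n_{(s,a)}\le\bar n$.

Work on this event. Condition on all randomness except the parameter $\theta$ of $(s,a)$ and the samples from that pair. The parameter $\theta$ is still uniform. Actions $1$ and $a$ tie at $\theta^*=3c_a/c_1-1$, and
$$|\theta^*-2|=3|c_a-c_1|/c_1\le6\sigma .$$
So for every $t\in[0,\rho]$, both $\theta^*+t$ and $\theta^*-t$ lie in $[2-w,2+w]\subseteq[1,3]$.

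Since $\lambda\ge c_1/3\ge1/6$, every decoy has gap $\Delta\ge10/6-3/2=1/6$. If $\theta=\theta^*+t$, then action $1$ is optimal and $\Delta_a=c_1t/3\ge t/6$. If $\theta=\theta^*-t$, then action $a$ is optimal and $\Delta_1=c_1t/(1+\theta)\ge t/8$. Claim 4.1 gives
$$V^*(s)-V^\pi(s)\ge\frac{Ht}{80}\cdot\begin{cases}1-\pi(1\mid s)&\text{if }\theta=\theta^*+t,\\ \pi(1\mid s)&\text{if }\theta=\theta^*-t.\end{cases} \tag{4}$$
By Claim 4.2, the expected losses in these two cases sum to at least $Ht/160$. Integrating over $t$,
$$\mathbb E\,\mathrm{loss}(\pi)\ge\frac14\cdot\frac1{2w}\int_0^\rho\frac{Ht}{160}\,dt=\frac{H\rho^2}{2560\,(6\sigma+\rho)} .$$

Suppose the expected loss is at most $\epsilon$. If $\bar n\le H$, then $\rho=1/4$ and the right side exceeds $10^{-5}H$, a contradiction. So $\rho^2=H/(16\bar n)$. The bound forces $\rho^2=O(\sigma\epsilon/H)$ or $\rho=O(\epsilon/H)$. Hence $\bar n=\Omega(\min\{H^2/(\sigma\epsilon),H^3/\epsilon^2\})$, and $N\ge SA\,\bar n/32$. ∎

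*Proof of Theorem 8, part 3.* Now make action $1$ a decoy as well. Give each hidden action the parameter $1$ or $1+\rho$, independently and with equal probability.

With probability at least $3/4$, both $\mathcal E$ and $n_{(s,a)}\le\bar n$ hold. Condition as before. The hidden action is optimal, because $c_a/(1+\theta)\ge2/9$ while every decoy has ratio at most $3/20$. By Claim 4.1, the two possible values of $V^*(s)$ differ by
$$Hc_a\left(\frac12-\frac1{2+\rho}\right)\ge\frac{H\rho}9 .$$
By Claim 4.2, the expected errors in the two cases sum to at least $H\rho/18$. Therefore
$$\mathbb E\,\nu|\tilde V-V^*|\ge\frac34\cdot\frac{H\rho}{36}=\frac{H\rho}{48}.$$
For this to be at most $\epsilon\le10^{-5}H$, we need $\bar n\ge H^3/(192\epsilon)^2$. ∎

### 4.3 The start distribution must be fixed in advance

Worst-case guarantees usually hold for all start states at once. Smoothing cannot improve such guarantees when there are many states, because some state will be nearly tied.

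**Proposition 9.** *Let $A=2$, $n\ge H\ge10$, $\sigma\le1/(4\ell)$ and $S\ge17+384\,\sigma\sqrt{n/H}$. For every learner that takes $n$ samples per pair, there is a base instance on which, with probability at least $1/2$,*
$$\max_s\big(V^*(s)-V^\pi(s)\big)\ge\frac1{1280}\sqrt{\frac{H^3}n}.$$

*Proof.* Use the prior from part 2 with $\bar n=n$. The claimed loss equals $H\rho/320$, and the assumption on $S$ reads $S-1\ge16w/\rho$.

Fix rewards for which $\mathcal E$ holds. The parameters and samples are independent across states, so the posterior is a product. For a close state $s$, let $m_s$ be the smaller of the posterior probabilities of the intervals $\theta^*+[\rho/2,\rho]$ and $\theta^*-[\rho/2,\rho]$. By (4), whatever $\pi(1\mid s)$ is, one of these intervals forces a loss of at least $H\rho/320$ at $s$.

Given the data, the learner therefore avoids such a loss at every state with probability at most $\prod_{s\text{ close}}(1-m_s)$. Given $r$, the $m_s$ are independent, and Claim 4.2 gives
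$$\mathbb E[m_s\mid r]\ge\frac1{2w}\int_{\rho/2}^{\rho}\frac12\,dt=\frac\rho{8w}.$$
States are close independently, each with probability at least $1/2$. So the overall probability of avoiding the loss is at most
$$\Pr[\mathcal E^c]+\Big(1-\frac\rho{16w}\Big)^{S-1}\le\frac18+\frac1e<\frac12 . \qquad ∎$$

## 5 Large State Spaces

The perturbation needs only as many dimensions as there are unknown distributions. Suppose that $P=\Phi\Psi$, where $\Phi$ is a known $SA\times d$ stochastic matrix of features and $\Psi$ is an unknown $d\times S$ stochastic matrix whose rows can be sampled. This includes the anchor model of Yang and Wang [YW19], whose worst-case sample complexity is $\tilde\Theta(dH^3/\epsilon^2)$ [YW19, WYF21].

We perturb the rewards along the features, so that $r=r_0+\sigma\Phi g$ with $g\sim\mathcal N(0,I_d)$. The learner draws $n$ samples from each row of $\Psi$ and plans with $\hat P=\Phi\hat\Psi$.

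**Theorem 10.** *Let $\ell_d=2\sqrt{\ln(20dH)}$ and $0<\sigma\le1/\ell_d$. Then*
$$\mathbb E\,\mathrm{loss}(\hat\pi)\le2304\,\frac{\ell_dH^2}{\sigma n}.$$
*Hence $\tilde O(dH^2/(\sigma\epsilon))$ samples suffice for expected loss $\epsilon\le H$, whatever $S$ and $A$ are.*

*Proof.* We repeat Section 3 in $d$ coordinates. Since $\Phi$ is stochastic, $R\le1+\sigma\|g\|_\infty$, so Lemma 2 holds with $\ell_d$.

For $u\in\mathbb R^d$, let $V_u$ and $\pi_u$ be the greedy value and policy of $r_0+\Phi u$. Put $\hat u=\sigma g+\gamma\hat\Psi\hat V$. Then $\hat Q=r_0+\Phi\hat u$, so $\hat V$, $\hat\pi$ and $\mu^{\hat\pi}$ are fixed functions of $\hat u$.

The map $u\mapsto\gamma\hat\Psi V_u$ is a contraction in the sup norm. So $T(u)=u-\gamma\hat\Psi V_u$ is a bijection, and $T(\hat u)=\sigma g$. On $\{u:\pi_u=\pi\}$ it is affine with linear part $I-\gamma\hat\Psi\Pi_\pi\Phi$, and $\Pi_\pi\Phi$ is stochastic. The proofs of Lemmas 4–6 therefore apply with $\hat u$, $\hat\Psi$, $\Pi_\pi\Phi$ and the density of $\sigma g$ in place of $\hat Q$, $\hat P$, $\Pi_\pi$ and $p$. The replaced sample now belongs to a row $k$ of $\Psi$.

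Redefine the bracket as
$$\langle X\rangle=\mathbb E\sum_{z,k}\mu^{\hat\pi}(z)\,\Phi(z,k)\,X_{z,k},$$
where $s$ and $r$ refer to the pair $z$, while $x$, $y$, $Y$, $\kappa$ and $D$ refer to the row $k$. We still have $\langle1\rangle=H$. Because $P_z=\sum_k\Phi(z,k)\Psi_k$, and likewise for $\hat P_z$, identities (2) and (3) hold after averaging over $k$. Claims 3.1–3.3 and Lemma 7 follow with the same constants.

Finally, the auxiliary instance in the proof of Theorem 3 has the same form, with features $\Pi_{\pi^*}\Phi$. So that proof also applies. ∎

Taking $\Phi=I$ recovers the tabular case. By Theorem 8, the bound is therefore tight for one-round learners when $\sigma\ge\epsilon/H$, up to the factor $\ell_d$.
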